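\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LL}{\widetilde{\mathbb{L}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
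\newcommand{\B}{\mathrm{B}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}

\begin{document}

\title[A short proof of irreducibility for CBFeD equations]{A short proof of
irreducibility for convective Brinkman--Forchheimer extended Darcy equations
with non-degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman--Forchheimer extended Darcy equations, transition
semigroup, irreducibility, exponential martingale, approximate controllability}
\subjclass[2020]{Primary 60H15; Secondary 93B05, 37L40, 76D03}

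\begin{abstract}
We consider the convective Brinkman--Forchheimer extended Darcy (CBFeD) system
\[
\partial_t\yy-\mu\Delta\yy+(\yy\cdot\nabla)\yy+\alpha\yy+\beta|\yy|^{r-1}\yy
+\gamma|\yy|^{q-1}\yy+\nabla p=\ff+\sqrt{\Q}\,\dot{\W},\quad \nabla\cdot\yy=0,
\]
on the torus $\Td$, where $d\in\{2,3\}$, $\mu,\alpha,\beta>0$, $\gamma\in\R$,
$1\le q<r$ and $r\ge3$ (with $2\beta\mu>1$ if $d=r=3$). Gautam and Mohan deduced
from approximate controllability that the transition semigroup is irreducible in
the energy space when the noise is non-degenerate and $\mathbb{H}^1$-valued. We
give a short, direct proof. By the energy identity and a compactness inequality,
a certain exponential local martingale is bounded. It therefore has mean one,
and this bounds from below the probability of any given ball. The proof uses no
control problem, auxiliary equation, monotonicity or higher regularity. It
applies to every injective trace-class covariance $\Q$, and the lower bound is
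uniform over bounded sets of initial data. We also give an independent short
proof of approximate controllability for control operators with dense range.
\end{abstract}

\maketitle

\section{Introduction}

A fluid that seeps slowly through a porous medium meets a drag proportional to
its velocity. This is Darcy's law. Faster flows require Forchheimer's correction,
in which the drag grows superlinearly. If viscosity and inertia are kept as well,
one arrives at the Navier--Stokes equations with power-law terms of order zero;
see \cite{MTT} for the physical background. This paper concerns such a flow under
a random force that excites every mode. We explain in a few lines why, at any
positive time, the flow has a positive chance of being close to any prescribed
velocity field.

\subsection{The model}
Let $\Td=(\R/\mathrm{L}\mathbb{Z})^d$, with $d\in\{2,3\}$ and $\mathrm{L}>0$. The
convective Brinkman--Forchheimer extended Darcy (CBFeD) equations for a periodic
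velocity $\yy$ and pressure $p$ are
\begin{equation}\label{model}
\left\{
\begin{aligned}
\frac{\partial\yy}{\partial t}-\mu\Delta\yy+(\yy\cdot\nabla)\yy+\alpha\yy
+\beta|\yy|^{r-1}\yy+\gamma|\yy|^{q-1}\yy+\nabla p&=\ff,\\
\nabla\cdot\yy&=0,\\
\yy(0)&=\yy_0.
\end{aligned}
\right.
\end{equation}
Throughout the paper,
\begin{equation}\label{par}
\mu,\alpha,\beta>0,\qquad \gamma\in\R,\qquad r\ge3,\qquad 1\le q<r.
\end{equation}
The term with coefficient $\gamma$ feeds energy into the flow when $\gamma<0$.
Whenever we refer to \emph{the} solution or to the transition semigroup, we add
the well-posedness condition
\begin{equation}\label{wp}
2\beta\mu>1\quad\text{if } d=r=3.
\end{equation}

\subsection{Literature review}

\subsubsection{The deterministic problem}
Markowich, Titi and Trabelsi \cite{MTT} studied the solvability of the
three-dimensional model with both power terms. For $\gamma=0$ and $r=3$, Hajduk
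and Robinson \cite{HR} showed that weak solutions on the torus satisfy the energy
equality.

\subsubsection{The stochastic problem}
For Gaussian noise and $\gamma=0$, existence and pathwise uniqueness in the
energy class are due to Mohan \cite{M1}. Statements that include the second power
term can be found in \cite[Subsection 2.5]{M2} and \cite[Theorem 4.4]{GM}.

\subsubsection{The control problem}
Gautam and Mohan \cite[Proposition 3.1]{GM} obtained approximate controllability
of \eqref{model} by a distributed control. Following Barbu and Da Prato
\cite{BD}, they use a multivalued sign feedback and the theory of $m$-accretive
operators. Control through finitely many prescribed modes is a harder problem,
which we do not address; see \cite{AS,GHM} for other fluid models.

\subsubsection{Irreducibility}
The result that we reprove is the main theorem of Gautam and Mohan
\cite[Theorem 5.1]{GM}. Add a noise $\sqrt{\Q}\dd\W$ to \eqref{model}, with $\Q$
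injective and of trace class. The theorem asserts that, under
\eqref{par}--\eqref{wp} and the smoothness assumption \eqref{smooth} below, the
transition semigroup is irreducible in the space $\HH$ of square-integrable
divergence-free fields. We know of no other proof of this theorem.

For Gaussian noise, irreducibility is usually proved in one of two ways. The
first is to solve a control problem, show that the solution stays near the
controlled path when the noise stays near the control, and appeal to the support
of a Gaussian measure on path space. This is the route of \cite{BD,DZ,Fl,GM}, and
recently of \cite[Appendix A.2]{DJP}. The second is to add a drift that pushes
the solution towards the target, solve and estimate the modified equation, and
transfer the conclusion by Girsanov's theorem and uniqueness in law. This route
is found in Peszat and Zabczyk \cite{PZ}, and more recently in \cite{DoZ,SZ}. The
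general result closest to our setting is that of Zhang \cite[Theorem 1.3]{Zh}. It
treats monotone drifts with a single coercivity exponent, and its proof again
starts from a sign feedback. Manita \cite{Ma} used probabilistic arguments, free
of control theory, to show that certain diffusions in Hilbert space give positive
mass to ellipsoids, which are the balls of a weaker norm.

\subsection{Difficulties, novelties and approaches}
The main difficulty in \cite{GM} is the comparison of a stochastic trajectory
with a controlled one in the presence of a fast-growing nonlinearity. It calls
for $\mathbb{H}^1$-valued noise, $\mathbb{H}^2$ estimates, approximation of the
data and pathwise bounds through an Ornstein--Uhlenbeck process.

We compare the solution $\X$ only with a fixed smooth field $\zz$ near the
target. The martingale $M$ in the energy identity for $\ww=\X-\zz$ has quadratic
variation governed by $\|\sqrt{\Q}\ww\|_{\HH}^2$. By compactness, the viscous
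dissipation and a large multiple of $\|\sqrt{\Q}\ww\|_{\HH}^2$ together dominate
$\lambda\|\ww\|_{\HH}^2$, however large $\lambda$ is. With the weight
$e^{\lambda t}$, the energy identity thus gives
\[
0\le e^{\lambda t}\|\ww(t)\|_{\HH}^2\le e^{\lambda T}\delta+M(t)+\frac K2[M](t),
\qquad 0\le t\le T,
\]
where $K$ and $\delta$ are deterministic and $\delta\to0$ as $\lambda\to\infty$.
Hence $\exp(-KM-\frac{K^2}{2}[M])$ is bounded, and so has mean one. It follows
that $M(T)+\frac K2[M](T)\le0$ with positive probability, and on that event
$\|\X(T)-\zz\|_{\HH}^2\le\delta$.

This is the whole argument. In contrast with both routes above, no second
equation is solved and neither stability nor uniqueness is needed. We work from
the definition of a solution, and we prove the energy identity as well. The
assumption \eqref{smooth} turns out to be unnecessary, and the lower bound is
uniform over bounded sets of initial data (Theorem \ref{main}).

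The individual ingredients are classical. The compactness inequality is Ehrling's
lemma \cite{Eh}. The use of viscosity on high modes and of the noise on the
remaining ones is familiar from estimates of Foias--Prodi type \cite{FP} and from
asymptotic coupling \cite{GMR}. Exponentiating the energy martingale with the
opposite sign is the standard way to obtain upper tail bounds for the stochastic
Navier--Stokes equations \cite{KS}. The function
$\exp(-Ke^{\lambda t}\|\ww\|_{\HH}^2)$ plays the part of the Gaussian barrier in
the strong maximum principle of Hopf and Nirenberg \cite{Ni}. Our contribution is
to combine them into a proof of irreducibility; we have not seen this done
elsewhere.

\subsection{Organization of the paper}
Section \ref{prelim} fixes the notation and proves two elementary inequalities.
Section \ref{control} derives approximate controllability from the first of them;
nothing later depends on that section. Section \ref{stoch} introduces the
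stochastic system and its energy identity. Section \ref{irr} contains the main
theorem and its consequence for accessibility.

\section{Functional Settings and Preliminaries}\label{prelim}

We keep the notation of \cite{GM}.

\subsection{Function spaces}
Let $\mathcal{V}$ be the space of smooth divergence-free fields $\Td\to\R^d$,
with no condition on the mean. Its closures in $\mathrm{L}^2$, $\mathrm{H}^1$ and
$\mathrm{L}^p$ are denoted by $\HH$, $\V$ and $\LL^p$, and
$\|\yy\|_{\V}^2=\|\yy\|_{\HH}^2+\|\nabla\yy\|_{\HH}^2$. The embedding
$\V\hookrightarrow\HH$ is compact. We write $(\cdot,\cdot)$ for the
$\mathrm{L}^2$ inner product and $\langle\cdot,\cdot\rangle$ for duality
pairings. The energy class on $[0,T]$ is
\[
\mathscr{X}_T:=\mathrm{C}([0,T];\HH)\cap\mathrm{L}^2(0,T;\V)\cap
\mathrm{L}^{r+1}(0,T;\LL^{r+1}).
\]
For $R>0$, let $\mathcal{V}_R$ be the convex set of those $\zz\in\mathcal{V}$
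with $|\zz|\le R$ and $|\nabla\zz|\le R$ on $\Td$. The force $\ff$ is
deterministic and belongs to $\mathrm{L}^2(0,T;\V')$ for each $T$ under
consideration.

\subsection{Linear and bilinear operators}
The Stokes operator is given by
$\langle\A\yy,\vv\rangle=(\nabla\yy,\nabla\vv)$. The convective term is given by
$\langle\mathcal{B}(\yy),\vv\rangle=b(\yy,\yy,\vv)$, where
$b(\yy,\zz,\vv)=\int_{\Td}(\yy\cdot\nabla)\zz\cdot\vv\dd\xi$. Since the fields
are divergence free,
\begin{equation}\label{skew}
b(\yy,\yy,\vv)=-b(\yy,\vv,\yy)\quad\text{and}\quad b(\yy,\yy,\yy)=0,
\qquad\yy,\vv\in\V.
\end{equation}

\subsection{Nonlinear operator}
For $\yy,\vv\in\V\cap\LL^{r+1}$, the full drift $\Gamma$ is defined by
\[
\langle\Gamma(\yy),\vv\rangle:=\langle\mu\A\yy+\mathcal{B}(\yy),\vv\rangle
+\int_{\Td}\big(\alpha+\beta|\yy|^{r-1}+\gamma|\yy|^{q-1}\big)\,\yy\cdot\vv\dd\xi.
\]
The last integrand is at most $C(1+|\yy|^r)|\vv|$ in absolute value. Moreover
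$|b(\yy,\yy,\vv)|\le\|\yy\|_{\LL^4}^2\|\vv\|_{\V}$ by \eqref{skew}, and
$4\le r+1$. Young's inequality therefore gives
\begin{equation}\label{growth}
|\langle\Gamma(\yy),\vv\rangle|\le C\big(1+\Phi(\yy)+\Phi(\vv)\big),\qquad
\Phi(\yy):=\|\yy\|_{\V}^2+\|\yy\|_{\LL^{r+1}}^{r+1}.
\end{equation}
In particular, $\Gamma(\yy)$ is a bounded linear functional on
$\V\cap\LL^{r+1}$. The only other property of $\Gamma$ that we need is
coercivity about a smooth field.

\begin{proposition}\label{coercive}
For every $R>0$ there is $C_R\ge0$ such that
\[
2\langle\ff-\Gamma(\yy),\yy-\zz\rangle\le
-\frac{\mu}{2}\|\yy-\zz\|_{\V}^2+C_R+\frac2\mu\|\ff\|_{\V'}^2
\]
for all $\yy\in\V\cap\LL^{r+1}$, $\zz\in\mathcal{V}_R$ and $\ff\in\V'$.
\end{proposition}

\begin{proof}
We have
$2(\nabla\yy,\nabla(\yy-\zz))\ge\|\nabla(\yy-\zz)\|_{\HH}^2-\|\nabla\zz\|_{\HH}^2$.
By \eqref{skew}, $b(\yy,\yy,\yy-\zz)=b(\yy,\zz,\yy)\ge-R\|\yy\|_{\HH}^2$. Hence
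\[
\langle\Gamma(\yy),\yy-\zz\rangle-\frac\mu2\|\yy-\zz\|_{\V}^2
\ge\int_{\Td}h(|\yy|)\dd\xi,
\]
where
\[
h(s)=\beta s^{r+1}-|\gamma|s^{q+1}-R\big(s^2+\alpha s+\beta s^r+|\gamma|s^q\big)
-\frac\mu2\big((s+R)^2+R^2\big).
\]
The term $\beta s^{r+1}$ has the strictly highest power, so $h$ is bounded below
on $[0,\infty)$. Thus
$-2\langle\Gamma(\yy),\yy-\zz\rangle\le-\mu\|\yy-\zz\|_{\V}^2+C_R$. To finish,
add
$2\langle\ff,\yy-\zz\rangle\le\frac\mu2\|\yy-\zz\|_{\V}^2+\frac2\mu\|\ff\|_{\V'}^2$.
\end{proof}

Non-degeneracy of the noise will enter through the following form of Ehrling's
lemma.

\begin{proposition}\label{ehrling}
Let $\mathrm{S}$ be an injective bounded linear operator on $\HH$. For every
$\lambda>0$ there is $K>0$ such that
\[
\lambda\|\ww\|_{\HH}^2\le\frac\mu2\|\ww\|_{\V}^2+2K\|\mathrm{S}\ww\|_{\HH}^2
\qquad\text{for all }\ww\in\V.
\]
\end{proposition}

\begin{proof}
Otherwise there are $\ww_n\in\V$ with $\|\ww_n\|_{\HH}=1$ and
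$\frac\mu2\|\ww_n\|_{\V}^2+2n\|\mathrm{S}\ww_n\|_{\HH}^2<\lambda$. They are
bounded in $\V$, so a subsequence converges in $\HH$. The limit is a unit vector
in the kernel of $\mathrm{S}$, a contradiction.
\end{proof}

\section{Approximate controllability}\label{control}

Although irreducibility will not rely on it, the controllability statement
\cite[Proposition 3.1]{GM} also follows quickly from Proposition \ref{coercive}.
Let $\U$ be a Hilbert space, let $\B\in\mathcal{L}(\U,\HH)$, and consider
\begin{equation}\label{ctrl}
\frac{\mathrm{d}\yy}{\mathrm{d}t}+\Gamma(\yy)=\ff+\B\uu,\qquad\yy(0)=\yy_0\in\HH.
\end{equation}
This is the case $\Q=0$ of the system in Section \ref{stoch}, with force
$\ff+\B\uu$. Under \eqref{wp}, it has a unique solution $\yy\in\mathscr{X}_T$ for
each $\uu\in\mathrm{L}^2(0,T;\U)$, and Lemma \ref{ito} gives the energy equality
\begin{equation}\label{energy}
\frac{\mathrm{d}}{\mathrm{d}t}\|\yy\|_{\HH}^2
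=2\langle\ff+\B\uu-\Gamma(\yy),\yy\rangle.
\end{equation}
We assume that $\B$ has dense range, as is implicit in \cite[Lemma 3.4]{GM}. The
control is a short, strong impulse, a standard device (see, for example,
\cite{GHM}).

\begin{proposition}\label{approx}
Assume \eqref{par}--\eqref{wp}, and let $\B$ have dense range. For all
$\yy_0,\yy_1\in\HH$ and $T,\eps>0$ there is $\uu\in\mathrm{C}^\infty([0,T];\U)$
for which the solution of \eqref{ctrl} satisfies
$\|\yy(T)-\yy_1\|_{\HH}\le\eps$.
\end{proposition}

\begin{proof}
Put $\eta=\eps/4$, and let $\bar\yy$ be the solution with $\uu=0$. Choose
$\zz_0,\zz_1\in\mathcal{V}$ and then $\uu_0\in\U$ such that
\[
\|\bar\yy(T)-\zz_0\|_{\HH}<\eta,\qquad\|\yy_1-\zz_1\|_{\HH}<\eta,\qquad
\|\B\uu_0-(\zz_1-\zz_0)\|_{\HH}<\eta.
\]
Take $R$ with $\zz_0,\zz_1\in\mathcal{V}_R$, and put
$g=C_R+\frac2\mu\|\ff\|_{\V'}^2$. Fix $\tau\in(0,T)$ so close to $T$ that
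$\|\bar\yy(\tau)-\zz_0\|_{\HH}<\eta$ and $\int_\tau^Tg\dd t<\eta^2$. Let $\theta$
be smooth and nondecreasing, with $\theta=0$ on $[0,\tau]$ and $\theta(T)=1$. Set
\[
\uu(t)=\theta'(t)\uu_0,\qquad
\zz(t)=\zz_0+\theta(t)(\zz_1-\zz_0)\in\mathcal{V}_R,\qquad\ww=\yy-\zz.
\]
By uniqueness, $\yy=\bar\yy$ on $[0,\tau]$, so $\|\ww(\tau)\|_{\HH}<\eta$. Expand
$\|\ww\|_{\HH}^2$ and differentiate, using \eqref{energy} and the equation tested
with $\zz_0$ and $\zz_1$. By Proposition \ref{coercive}, for a.e.\ $t$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\|\ww\|_{\HH}^2
=2\langle\ff-\Gamma(\yy),\ww\rangle+2\theta'\big(\B\uu_0-(\zz_1-\zz_0),\ww\big)
\le g+\theta'\big(\eta^2+\|\ww\|_{\HH}^2\big).
\]
Since $\int_\tau^T\theta'\dd t=1$, Gronwall's inequality gives
$\|\ww(T)\|_{\HH}^2\le3e\eta^2<9\eta^2$. Hence
$\|\yy(T)-\yy_1\|_{\HH}<4\eta=\eps$.
\end{proof}

\section{Stochastic Convective Brinkman--Forchheimer Extended Darcy
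Equations}\label{stoch}

Let $\W$ be a cylindrical Wiener process on $\HH$ with respect to a stochastic
basis $(\Omega,\mathscr{F},\{\mathscr{F}_t\}_{t\ge0},\PP)$ that satisfies the
usual conditions. Let $\Q$ be a symmetric, nonnegative, trace-class operator on
$\HH$. In this section $\Q$ need not be injective. For $\xx\in\HH$, we study
\begin{equation}\label{scbf}
\mathrm{d}\X(t)+\Gamma(\X(t))\dd t=\ff(t)\dd t+\sqrt{\Q}\dd\W(t),\qquad\X(0)=\xx.
\end{equation}
In \cite{GM}, the operator $\Q$ is injective and is required in addition to
satisfy
\begin{equation}\label{smooth}
\sqrt{\Q}\in\mathcal{L}(\U,\V),\quad\text{where the embedding }
\HH\hookrightarrow\U\text{ is Hilbert--Schmidt}.
\end{equation}
We do not assume \eqref{smooth}.

\begin{example}
The operator $\Q=(\I+\A)^{-s}$ is injective and of trace class for every
$s>\frac d2$. Condition \eqref{smooth} makes $\sqrt{\Q}:\HH\to\V$
Hilbert--Schmidt, which requires $s>\frac d2+1$.
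\end{example}

\begin{definition}\label{sol}
A \emph{solution} of \eqref{scbf} on $[0,T]$ is an adapted $\HH$-valued process
$\X$, with almost all paths in $\mathscr{X}_T$, such that for each
$\vv\in\mathcal{V}$, almost surely,
\begin{equation}\label{weak}
(\X(t),\vv)=(\xx,\vv)+\int_0^t\langle\ff-\Gamma(\X),\vv\rangle\dd s
+\int_0^t\big(\sqrt{\Q}\vv,\mathrm{d}\W\big),\qquad t\in[0,T].
\end{equation}
\end{definition}

Strong solutions in the sense of \cite[Definition 4.2]{GM} are solutions in this
sense. Under \eqref{par}--\eqref{wp}, a solution exists and is pathwise unique
for every $\xx\in\HH$ and $T>0$ (see \cite{M1,M2} and \cite[Theorem 4.4]{GM}). In
what follows, this fact serves only to define the transition semigroup.

The energy identity below is known \cite{M1}; see \cite{GS} for an abstract
version. On the torus, it can be proved by a routine smoothing, which we include
to keep the paper self-contained.

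\begin{lemma}\label{ito}
Let $\X$ be a solution of \eqref{scbf}, let $\zz\in\mathcal{V}$, and put
$\ww=\X-\zz$. Then, almost surely, for all $t\in[0,T]$,
\[
\|\ww(t)\|_{\HH}^2=\|\xx-\zz\|_{\HH}^2
+\int_0^t\big(2\langle\ff-\Gamma(\X),\ww\rangle+\Tr\Q\big)\dd s
+2\int_0^t\big(\sqrt{\Q}\ww,\mathrm{d}\W\big).
\]
\end{lemma}

\begin{proof}
Let $\F_n$ be convolution with the $n$th Fej\'er kernel on $\Td$. These kernels
are even, nonnegative trigonometric polynomials of integral one, and they form an
approximate identity. Thus $\F_n$ is self-adjoint on $\HH$, and its range is a
finite-dimensional subspace of $\mathcal{V}$. On each of $\HH$, $\V$ and
$\LL^{r+1}$, the operators $\F_n$ are contractions that converge strongly to the
identity, and hence so are the $\F_n^2$.

Let $\{\ee_j\}$ be an orthonormal basis of $\F_n\HH$. By \eqref{weak} with
$\vv=\F_n\ee_j$, each $(\F_n\ww,\ee_j)$ is a real continuous semimartingale.
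Applying It\^o's formula to its square and summing over $j$, we obtain
\begin{align*}
\|\F_n\ww(t)\|_{\HH}^2&=\|\F_n(\xx-\zz)\|_{\HH}^2
+2\int_0^t\langle\ff-\Gamma(\X),\F_n^2\ww\rangle\dd s\\
&\quad+t\,\|\F_n\sqrt{\Q}\|_{\mathrm{HS}}^2
+2\int_0^t\big(\sqrt{\Q}\F_n^2\ww,\mathrm{d}\W\big),
\end{align*}
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Let $n\to\infty$.
Then $\|\F_n\sqrt{\Q}\|_{\mathrm{HS}}^2\to\Tr\Q$. The integrand of the Lebesgue
integral converges for a.e.\ $s$. By \eqref{growth}, it is dominated by
\[
\|\ff\|_{\V'}\|\ww\|_{\V}+C\big(1+\Phi(\X)+\Phi(\ww)\big),
\]
which almost surely lies in $\mathrm{L}^1(0,T)$. The stochastic integral
converges in probability, because
$\int_0^T\|\sqrt{\Q}(\F_n^2\ww-\ww)\|_{\HH}^2\dd s\to0$ almost surely. This
proves the identity for each $t$, and both sides are continuous in $t$.
\end{proof}

\section{Irreducibility}\label{irr}

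Under \eqref{wp}, let $\X(\cdot,\xx)$ be the solution of \eqref{scbf} and set
\[
\mathrm{P}_t(\xx,\mathscr{U}):=\PP\{\X(t,\xx)\in\mathscr{U}\}.
\]
As in \cite{GM}, we call $\{\mathrm{P}_t\}_{t\ge0}$ the transition semigroup. (The
semigroup property holds when $\ff$ is independent of time, and we never use it.)
It is \emph{irreducible} if $\mathrm{P}_t(\xx,\mathscr{U})>0$ for every $t>0$,
every $\xx\in\HH$ and every nonempty open set $\mathscr{U}\subset\HH$. The
following theorem contains \cite[Theorem 5.1]{GM}.

\begin{theorem}\label{main}
Assume \eqref{par}, $\Tr\Q<\infty$ and $\ker\Q=\{\boldsymbol{0}\}$. For all
$T,\rho,\eps>0$ and $\xx_1\in\HH$ there is $c>0$ such that every solution of
\eqref{scbf} on $[0,T]$ with $\|\xx\|_{\HH}\le\rho$ satisfies
\[
\PP\big\{\|\X(T)-\xx_1\|_{\HH}<\eps\big\}\ge c.
\]
In particular, if \eqref{wp} holds, then $\{\mathrm{P}_t\}_{t\ge0}$ is
irreducible.
\end{theorem}

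\begin{proof}
Every open ball of $\HH$ contains a ball centred in $\mathcal{V}$. We may
therefore assume that $\xx_1=\zz\in\mathcal{V}_R$ for some $R$. Put
$\ww=\X-\zz$.

\medskip\noindent
\textbf{Step 1.} \emph{Choice of constants.} The function
$g:=C_R+\frac2\mu\|\ff\|_{\V'}^2+\Tr\Q$ is deterministic, nonnegative and
integrable on $(0,T)$. By dominated convergence, we can fix $\lambda>0$ so large
that
\begin{equation}\label{delta}
\delta:=e^{-\lambda T}\big(\rho+\|\zz\|_{\HH}\big)^2
+\int_0^Te^{-\lambda(T-s)}g(s)\dd s<\eps^2.
\end{equation}
Let $K$ be given by Proposition \ref{ehrling} for this $\lambda$ and the
injective operator $\mathrm{S}=\sqrt{\Q}$, and set $a:=Ke^{\lambda T}$. None of
these constants depends on $\xx$ or on the solution.

\medskip\noindent
\textbf{Step 2.} \emph{A weighted energy inequality.} Consider the continuous
local martingale $M$ and its quadratic variation,
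\[
M(t)=2\int_0^te^{\lambda s}\big(\sqrt{\Q}\ww,\mathrm{d}\W\big),\qquad
[M](t)=4\int_0^te^{2\lambda s}\|\sqrt{\Q}\ww\|_{\HH}^2\dd s.
\]
Almost surely, for all $t\in[0,T]$,
\begin{align}
e^{\lambda t}\|\ww(t)\|_{\HH}^2
&\le\|\xx-\zz\|_{\HH}^2+\int_0^te^{\lambda s}
\Big(g+\lambda\|\ww\|_{\HH}^2-\frac\mu2\|\ww\|_{\V}^2\Big)\dd s+M(t)\nonumber\\
&\le e^{\lambda T}\delta
+2K\int_0^te^{\lambda s}\|\sqrt{\Q}\ww\|_{\HH}^2\dd s+M(t)\nonumber\\
&\le e^{\lambda T}\delta+\frac K2[M](t)+M(t).\label{key}
\end{align}
The first line follows from Lemma \ref{ito}, the product rule and Proposition
\ref{coercive}. The second follows from \eqref{delta} and Proposition
\ref{ehrling}, and the third from $e^{\lambda s}\le e^{2\lambda s}$.

\medskip\noindent
\textbf{Step 3.} \emph{A bounded exponential martingale.} The stochastic
exponential of $-KM$ is a local martingale starting from $1$, and by \eqref{key}
it satisfies
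\[
0<\mathscr{E}(t):=\exp\Big(-KM(t)-\frac{K^2}{2}[M](t)\Big)
\le\exp\big(a\delta-Ke^{\lambda t}\|\ww(t)\|_{\HH}^2\big)\le e^{a\delta}.
\]
A bounded local martingale is a martingale, so $\E[\mathscr{E}(T)]=1$. Therefore
\[
e^{-a\delta}\le\E\big[e^{-a\|\ww(T)\|_{\HH}^2}\big]
\le\PP\big\{\|\ww(T)\|_{\HH}<\eps\big\}+e^{-a\eps^2}.
\]
The theorem follows with $c=e^{-a\delta}-e^{-a\eps^2}$, which is positive by
\eqref{delta}.
\end{proof}

\begin{remark}
The proof has a control-theoretic reading, which it does not use. By Girsanov's
theorem, under the measure $\mathscr{E}(T)\dd\PP$ the process $\X$ acquires the
feedback drift $-2Ke^{\lambda t}\Q(\X-\zz)$. Because this drift contains the
factor $\Q$, the covariance never has to be inverted. Because \eqref{key} bounds
the density, no condition of Novikov type has to be checked, and the equation
with feedback never has to be solved.
\end{remark}

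\subsection{Accessibility}
A point $\xx_0\in\HH$ is \emph{accessible} if
\[
\sigma\int_0^\infty e^{-\sigma t}\,\mathrm{P}_t(\xx,\mathscr{U})\dd t>0
\]
for all $\sigma>0$, all $\xx\in\HH$ and all open neighbourhoods $\mathscr{U}$ of
$\xx_0$. We recover \cite[Corollary 5.2]{GM}, again without \eqref{smooth}.

\begin{corollary}
Assume \eqref{par}--\eqref{wp}, $\Tr\Q<\infty$ and $\ker\Q=\{\boldsymbol{0}\}$.
Then every point of $\HH$ is accessible. If $\ff$ is independent of time, then
every invariant probability measure of $\{\mathrm{P}_t\}_{t\ge0}$ has full
support in $\HH$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the integrand above is positive for every $t>0$. If $\nu$
is invariant and $\mathscr{U}$ is open and nonempty, then
$\nu(\mathscr{U})=\int_{\HH}\mathrm{P}_1(\xx,\mathscr{U})\,\nu(\mathrm{d}\xx)>0$.
\end{proof}

\end{document}
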